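\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\U}{{\mathcal U}}
\newcommand{\cA}{{\mathcal A}}
\allowdisplaybreaks

\begin{document}

\title{Uncorrelatedness sets of positive three-point distributions via cross-ratios: a finiteness theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uncorrelatedness set of random variables $X$ and $Y$ consists of the pairs $(j,k)\in\N^2$ for which $X^j$ and $Y^k$ are uncorrelated. Turan, Ostrovska and \"Ozban asked when the $4\times4$ determinants governing these sets vanish, if $X$ and $Y$ are uniform on $\{1,2,3\}$ or on any three points $0<a<b<c.$ For every such triple with $b^2\ne ac,$ this paper answers the question and lists all uncorrelatedness sets, up to finitely many exceptions. For $b^2=ac,$ the exceptions to the determinant criterion form finitely many translation classes. Exceptions occur for some triples. There are none if $b/a$ and $c/a$ are algebraically independent, or if $b/a=c/b$ is rational. In general, the proof does not locate them.
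\end{abstract}

{\bf Keywords}: Uncorrelatedness set, discrete distribution, determinant, cross-ratio, Schwarzian derivative, unit equation

{\bf 2020 MSC:} 60E05, 62H20, 11D61, 15A15

\section{Introduction and preliminaries}

All powers of independent random variables with finite moments are uncorrelated. It is natural to ask which of these relations imply others, and how few of them already imply independence. The following notion covers both questions.

\begin{definition}\cite{proc}
If $X$ and $Y$ have finite moments of every order, their {\it uncorrelatedness set} is
$$\U(X,Y)=\{(j,k)\in\N^2:\ {\bf E}[X^jY^k]={\bf E}[X^j]\,{\bf E}[Y^k]\}.$$
\end{definition}

With no restriction on the marginals, this set can be arbitrary. Prescribed absolutely continuous marginals were treated by Ostrovska \cite{jmaa,proc}. Turan, Ostrovska and \"Ozban \cite{too} took up the uniform distribution on three positive points. They settled the sets with at most two points and those containing a row or a column, and found the role of symmetry in the diagonal. For points in geometric progression, they also obtained results on collinear exponents $(j,k).$

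Throughout, $0<a<b<c,$ and each of $X$ and $Y$ takes the values $a,b,c$ with prescribed positive probabilities. A set is {\it admissible} if it equals $\U(X,Y)$ for some joint distribution with these marginals. The table of joint probabilities differs from that of independent variables by a matrix
$$\begin{bmatrix}\xi_4&\xi_3&-\xi_3-\xi_4\\ \xi_2&\xi_1&-\xi_1-\xi_2\\ -\xi_2-\xi_4&-\xi_1-\xi_3&\xi_1+\xi_2+\xi_3+\xi_4\end{bmatrix},$$
and all sufficiently small $\xi\in\R^4$ occur. As in \cite{too}, dividing the covariance by $(c^j-b^j)(c^k-b^k)$ shows that $(j,k)\in\U(X,Y)$ if and only if
\begin{align}\label{syst}
\xi_1+A_j\xi_2+A_k\xi_3+A_jA_k\xi_4=0,\qquad A_j=\frac{c^j-a^j}{c^j-b^j}.
\end{align}
The sequence $A_j$ is strictly decreasing. Since \eqref{syst} is homogeneous, the marginal probabilities play no further part.

Call a set of four points $(j_i,k_i)\in\N^2$ a {\it quadruple}. The four relations \eqref{syst} force independence exactly when
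\begin{align}\label{det}
\Delta:=\det\,[\,1\quad A_{j_i}\quad A_{k_i}\quad A_{j_i}A_{k_i}\,]_{i=1}^4
\end{align}
is non-zero. The open problem of \cite[Section 4]{too} is to decide when $\Delta=0,$ first for the support $\{1,2,3\}$ and then for a general $\{a,b,c\}.$

Put $v_j=\{j\}\times\N$ and $h_k=\N\times\{k\}.$ A set is {\it scattered} if it meets every $v_j$ and every $h_k$ at most once.

\begin{definition}
If $b^2\neq ac,$ the only {\it special line} is the diagonal $k=j.$ If $b^2=ac,$ the special lines are $k=\pm j+h,$ $h\in\Z.$ A scattered quadruple is {\it regular} if it lies on a special line, or consists of two pairs of mirror images in one special line. A scattered quadruple is {\it sporadic} if it is not regular and yet $\Delta=0.$
\end{definition}

The main result, Theorem \ref{main}, says that {\it every support has only finitely many sporadic quadruples}, counted up to translation when $b^2=ac.$ For $b^2\ne ac,$ and in particular for $\{1,2,3\},$ it follows that, with finitely many exceptions, the admissible sets having more than three points are
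$$\N^2,\quad v_j,\quad h_k,\quad v_j\cup h_k,\quad \{(j,j):j\in\N\},\quad \{(j,k),(k,j),(l,m),(m,l)\},$$
where $j,k,l,m$ are distinct in the last set. Exceptions cannot be ruled out in general. The proof is ineffective, and it does not decide whether $\{1,2,3\}$ has any.

The arithmetic tool is the theory of unit equations \cite{ess,laurent}, which Schlickewei and Viola \cite{sv} applied to the vanishing of generalized Vandermonde determinants. It reduces the problem to arithmetic progressions of quadruples along which $\Delta$ vanishes identically. Most of the work lies in finding all such progressions. For this we borrow from one-dimensional dynamics the link between the Schwarzian derivative and the distortion of cross-ratios \cite[Chapter IV]{ms}. One family of identities survives the analytic arguments, and it is removed by the theorem of Ljunggren and Mills on quadrinomials \cite{ljunggren,mills}.

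Section \ref{sec:sets} reduces the description of admissible sets to that of sporadic quadruples. Section \ref{sec:cr} is devoted to identities between cross-ratios. The main theorems are proved in Section \ref{sec:det}, and Section \ref{sec:op} states what remains open.

\section{Properties of admissible sets}\label{sec:sets}

For $z=(z_1,z_2,z_3,z_4),$ set
$$\pi_1=(z_2-z_1)(z_4-z_3),\quad \pi_2=(z_3-z_2)(z_4-z_1),\quad \pi_3=(z_3-z_1)(z_4-z_2).$$
Then $\pi_3=\pi_1+\pi_2,$ and $\chi(z)=\pi_1/\pi_2$ is a cross-ratio. Each $\pi_i$ is invariant under the Klein group $V,$ which consists of the identity and the three double transpositions. A scattered quadruple is regular if and only if, for some $\sigma\in V,$
\begin{align}\label{reg}
k_i=j_{\sigma(i)}\quad(b^2\ne ac),\qquad\qquad k_i=\pm j_{\sigma(i)}+h\quad(b^2=ac),
\end{align}
with the sign and $h$ independent of $i.$ For a real M\"obius map $M,$ let $\U_M=\{(j,k)\in\N^2:A_k=M(A_j)\}.$ This set is scattered, and every scattered triple lies in $\U_M$ for exactly one $M.$ The first lemma recasts the basic facts of \cite[Section 2]{too}.

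\begin{lemma}\label{basic}
The admissible sets are $\emptyset,$ $\N^2,$ $v_j,$ $h_k,$ $v_j\cup h_k$ and the sets $\U_M.$ Every scattered set with at most two points is admissible.
\end{lemma}
\begin{proof}
If $\xi_1\xi_4=\xi_2\xi_3,$ the left side of \eqref{syst} is a product of affine functions of $A_j$ and of $A_k,$ which gives the first five types. Otherwise, \eqref{syst} reads $A_k=M(A_j),$ and every $M$ arises. Uncountably many $M$ have a given scattered pair in $\U_M.$ Any third point determines $M,$ so only countably many of them have one. For a single point, argue likewise with the maps fixing $\infty.$
\end{proof}

Thus, a non-scattered quadruple has $\Delta=0$ if and only if it lies in some $v_j\cup h_k,$ and a scattered one if and only if
\begin{align}\label{cr}
\chi(A_{j_1},\dots,A_{j_4})=\chi(A_{k_1},\dots,A_{k_4}).
\end{align}
When $b^2=ac,$ one has $A_j=1+(a/b)^j,$ so that $A_{\pm j+h}$ is a M\"obius function of $A_j.$ In all cases, therefore, the points of $\N^2$ on a special line form a set $\U_M,$ and regular quadruples satisfy \eqref{cr}.

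\begin{lemma}\label{five}
If all quadruples in a five-point set $\cA$ are regular, then $\cA$ lies on a special line.
\end{lemma}
\begin{proof}
The set lies in one $\U_M,$ so it suffices to find three of its points on a special line. We may therefore assume that each quadruple consists of two mirror pairs. If $b^2\ne ac,$ the reflection in the diagonal acts without fixed points on the three points common to two quadruples, which is impossible.

If $b^2=ac,$ three of the five mirrors are parallel. Suppose their slope is $1.$ If $\cA\setminus\{P\}$ has such a mirror, the value of $j+k$ at $P$ is the only value taken an odd number of times on $\cA.$ Hence three points share the value of $j+k.$ For slope $-1,$ use $j-k.$
\end{proof}

\begin{definition}
The following sets are called {\it standard}:
\begin{enumerate}
\item[(i)] $\N^2,$ $v_j,$ $h_k,$ $v_j\cup h_k,$ and the scattered sets with at most two points;
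\item[(ii)] the intersections of $\N^2$ with special lines;
\item[(iii)] the regular quadruples not lying on a special line;
\item[(iv)] the scattered triples not contained in a regular quadruple.
\end{enumerate}
\end{definition}

For $b^2\ne ac,$ the scattered triples left out of (iv) are those on the diagonal and those of the form $\{(j,k),(k,j),(l,m)\}$ with $j,k,l,m$ distinct.

\begin{theorem}\label{reduction}
Suppose that $\cA\subseteq\N^2$ is not scattered, or shares at most two points with each sporadic quadruple. Then $\cA$ is admissible if and only if it is standard.
\end{theorem}
\begin{proof}
By Lemma \ref{basic}, we may assume that $\cA$ is scattered and $|\cA|\geqslant3.$ If $\cA=\U_M,$ all its quadruples are regular, and it contains every regular quadruple with which it shares three points. By Lemma \ref{five}, it is standard.

Conversely, sets of type (ii) are admissible. A set of type (iii) or (iv) lies in some $\U_M,$ and a further point of $\U_M$ would form a regular quadruple with any three of its points. This contradicts Lemma \ref{five} for type (iii) and the definition for type (iv).
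\end{proof}

\section{Some related cross-ratios and their identities}\label{sec:cr}

Put $\alpha=\ln(b/a),$ $\beta=\ln(c/b),$ $\gamma=\alpha+\beta,$ and consider the real-analytic functions
$$A(u)=\frac{1-e^{-\gamma u}}{1-e^{-\beta u}},\qquad B(u)=\frac{e^{\gamma u}-1}{e^{\alpha u}-1},\qquad u\in\R.$$
Both exceed $1,$ and $A(j)=A_j.$ Write $\chi_F(z)=\chi(F(z_1),\dots,F(z_4)).$ Since $(A-1)(B-1)=1,$ one has $\chi_A=\chi_B.$ Let $Q=((B')^{-1/2})''/(B')^{-1/2},$ so that $-2Q$ is the Schwarzian derivative of both $A$ and $B.$

\begin{lemma}\label{Q}
One has $B'>0,$ and $Q'$ has the sign of $\beta-\alpha$ everywhere. Moreover, $Q(-\infty)=\alpha^2/4$ and $Q(+\infty)=\beta^2/4,$ whence $Q>0.$
\end{lemma}
\begin{proof}
By scaling, let $abc=1.$ Then $\ln a,\ln b,\ln c$ are the roots of an equation $\lambda^3=g_1\lambda+g_0,$ and their product $g_0$ has the sign of $\beta-\alpha.$ The Wronskian of $b^u-a^u$ and $c^u-a^u$ is
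$$W(u)=\beta a^{-u}-\gamma b^{-u}+\alpha c^{-u}.$$
It has a double zero at $0$ and is positive elsewhere, by convexity of the exponential. Hence $B'=W/(b^u-a^u)^2>0.$ The function $f=b^u-a^u$ satisfies $Wf''-W'f'+(W''-g_1W)f=0,$ and $(B')^{-1/2}=|f|W^{-1/2}.$ This gives
$$Q=g_1-\frac{3(2WW''-W'^2)}{4W^2}.$$
Now, $(2WW''-W'^2)'=2WW'''=g_1(W^2)'-2g_0W^2.$ Integrating from $0,$ we obtain
$$Q=\frac{g_1}4+\frac{3g_0}2J,\qquad J(u)=\frac1{W(u)^2}\int_0^uW^2.$$
Since $(WW''-W'^2)(u)=-\alpha\beta\gamma W(-u),$ the function $W'/W$ strictly decreases on each half-line. For $u\neq0,$ therefore,
$$2\,\frac{W'(u)}{W(u)}\int_0^uW^2<\int_0^u2WW'=W(u)^2,$$
which says that $J'(u)>0.$ Also, $J'(0)=1/5.$ The limits of $Q$ follow from $J(+\infty)=-1/(2\ln a)$ and $J(-\infty)=-1/(2\ln c).$
\end{proof}

{\it In Lemmas \ref{dist}--\ref{par}, it is assumed that $\alpha\leqslant\beta.$} For a scalar $h,$ the notation $z+h$ means that $h$ is added to each coordinate.

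\begin{lemma}\label{dist}
There is a positive, real-analytic, $V$-invariant function $\omega$ on $\R^4$ such that
\begin{align}\label{omega}
\chi_B(z)=\chi(z)\,e^{-\pi_3(z)\omega(z)}.
\end{align}
The derivative of $\omega(z+h)$ in $h$ is positive if $\alpha<\beta$ and zero if $\alpha=\beta.$
\end{lemma}
\begin{proof}
The function $H(u,v)=\ln\frac{B(v)-B(u)}{v-u}$ is symmetric and analytic on $\R^2,$ and
$$\ln\frac{\chi_B(z)}{\chi(z)}=\int_{z_1}^{z_3}\!\int_{z_2}^{z_4}H_{uv}\,dv\,du.$$
Let $\omega$ be the mean of $-H_{uv}$ over this, possibly degenerate, rectangle. As a function of $v,$ the quantity $D(u,v)=(B(v)-B(u))/\sqrt{B'(u)B'(v)}$ solves $D''=QD,$ with $D=0$ and $D'=1$ at $v=u.$ Hence $\phi(u,w)=D(u,u+w)/w$ satisfies
$$\phi(u,w)=1+w^2\int_0^1\eta(1-\eta)\,Q(u+\eta w)\,\phi(u,\eta w)\,d\eta.$$
Iterating this Volterra equation and using Lemma \ref{Q}, we get $\phi=1+w^2\psi,$ where $\psi>0$ and $\psi_u$ has the sign of $\beta-\alpha.$ Finally,
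$$-H_{uv}(u,u+w)=w^{-2}-D^{-2}=\psi(\phi+1)/\phi^2>0,$$
and the derivative of this expression in $u$ is $2\psi_u/\phi^3.$
\end{proof}

By a {\it progression} we mean a 4-tuple $x=(x_1,\dots,x_4)$ of pairwise distinct real affine functions of $t$ with non-negative slopes. Slopes are denoted by dots. A progression is {\it parallel} if its slopes are equal, and {\it ordered} if $x_1<x_2<x_3<x_4$ for large $t.$ For an ordered progression, introduce the {\it gaps} and their sum:
$$p=x_2-x_1,\quad s=x_3-x_2,\quad r=x_4-x_3,\quad n=p+s+r.$$
For a second progression $y,$ they are denoted by $p',s',r',n'.$ We say that $x$ and $y$ are {\it linked} if $\chi_B(x(t))=\chi_B(y(t))$ identically.

The estimates below are obtained by substituting
\begin{align*}
B(u)&=e^{\beta u}\left(1+e^{-\alpha u}+o(e^{-\alpha u})\right),&&u\to+\infty,\\
A(u)&=e^{-\alpha u}\left(1+O(e^{\beta u})\right),&&u\to-\infty,
\end{align*}
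into
\begin{align}\label{forms}
\chi(z)=\frac{(1-z_1/z_2)(1-z_3/z_4)}{(z_3/z_2-1)(1-z_1/z_4)}=\frac{(z_2-z_1)(z_3^{-1}-z_4^{-1})}{(1-z_2/z_3)(1-z_1/z_4)}.
\end{align}
We take $z_i=B(x_i)$ as $t\to+\infty$ and $z_i=A(x_i)$ as $t\to-\infty.$ The symbol $f\asymp g$ means that $f/g$ stays between positive constants. For instance, every ordered progression satisfies
\begin{align}\label{size}
\chi_B(x)\asymp e^{-\beta\dot st},\qquad t\to+\infty.
\end{align}
The next lemma compares $B$ with $E(u)=e^{\beta u}.$ Observe that $\chi_E(x)$ depends only on the gaps and is symmetric in $p$ and $r.$

\begin{lemma}\label{asym}
Let $\alpha<\beta,$ and let $x$ be ordered with $\dot x_2>0.$ Then
$$\chi_B(x)=\chi_E(x)\left(1+(C+o(1))e^{-\alpha x_2}\right),\qquad t\to+\infty,$$
where $C>0$ depends only on $\alpha,\beta$ and the limits of $p,s,r$ in $(0,\infty].$ If $\dot p=0<\dot s,$ then
\begin{align}\label{C}
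C=e^{\alpha p/2}\,\frac{\sinh((\beta-\alpha)p/2)}{\sinh(\beta p/2)}.
\end{align}
\end{lemma}
\begin{proof}
Put $Z_i=E(x_i)$ and $g(Z)=Z^{1-\alpha/\beta},$ and denote divided differences by square brackets. For $i<j,$ one has $Z_j\to\infty$ and $Z_j-Z_i\asymp Z_j,$ so
$$\frac{B(x_j)-B(x_i)}{Z_j-Z_i}=1+g[Z_i,Z_j]+o(e^{-\alpha x_j}).$$
This gives the expansion with
$$C=g[\zeta_1,\zeta_2]+g[\zeta_3,\zeta_4]-g[\zeta_2,\zeta_3]-g[\zeta_1,\zeta_4],\qquad \zeta_i=\lim Z_i/Z_2,$$
where a term with an infinite node is zero. If $\zeta_3=\infty,$ then $C=g[\zeta_1,1]>0,$ which also yields \eqref{C}. If $\zeta_3<\zeta_4=\infty,$ then $C>0$ because $g''<0.$ If $\zeta_4<\infty,$ then $C=(\zeta_3-\zeta_1)(\zeta_4-\zeta_2)\,g[\zeta_1,\zeta_2,\zeta_3,\zeta_4]>0$ because $g'''>0.$
\end{proof}

The key step is that a transcendental identity between cross-ratios forces polynomial identities between the gaps.

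\begin{lemma}\label{K}
Let $x$ and $y$ be linked, where $x$ is ordered and not parallel. After a permutation from $V$ is applied to $y,$ it is ordered as well, and for some constant $\kappa>0,$
\begin{align}\label{kappa}
p'r'=\kappa pr,\qquad s'n'=\kappa sn,\qquad (p'+s')(s'+r')=\kappa(p+s)(s+r).
\end{align}
\end{lemma}
\begin{proof}
Recall that $\chi=\pi_1/\pi_2$ and $1+\chi=\pi_3/\pi_2.$ Since the first divided differences of $B$ are positive, $\chi(y)/\chi(x)$ and $(1+\chi(y))/(1+\chi(x))$ extend to positive continuous functions of $t\in\R.$ They are quotients of products of real affine functions, so they are constant. If $\chi(x)$ is not constant, this gives $\chi(y)=\chi(x).$

Suppose that $\chi(x),$ and hence $\chi(y),$ is constant. As $x$ is not parallel, the proportional polynomials $\pi_i(x)$ have a common zero $t_0.$ Then three of the $x_i$ agree at $t_0.$ Their differences from the fourth are proportional and distinct, so they also vanish at $t_0.$ Thus $\pi_3(x)$ is a positive multiple of $(t-t_0)^2.$ By \eqref{omega} and \eqref{size}, $\chi_B(x)$ is positive, has the strict maximum $\chi(x)$ at $t_0,$ and tends to $0$ at $+\infty.$ If $y$ were parallel, $\chi_B(y)$ would be monotone by Lemma \ref{dist}. So $\pi_3(y)$ is also a multiple of a square, and a positive multiple since $\chi_B(y)\to0.$ The maximum of $\chi_B(y)$ is then $\chi(y),$ and again $\chi(y)=\chi(x).$

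Now \eqref{omega} gives $\pi_3(y)/\pi_3(x)=\omega(x)/\omega(y).$ As before, this quotient is a constant $\kappa>0,$ and so $\pi_i(y)=\kappa\pi_i(x)$ for all $i.$ Use $V$ to make $y_1$ the smallest coordinate for large $t.$ Then $\pi_1(y)>0$ and $\pi_2(y)>0$ show that $y$ is ordered.
\end{proof}

\begin{lemma}\label{cong}
In the situation of Lemma \ref{K}, $s'=s$ and $\{p',r'\}=\{p,r\}.$
\end{lemma}
\begin{proof}
If $\alpha=\beta,$ then $\chi_B$ is translation invariant. In that case, we add a large multiple of $t$ to all coordinates, so that every $\dot x_i$ and $\dot y_i$ exceeds $\dot n$ and $\dot n'.$ In all cases, $\dot s=\dot s'$ by \eqref{size}. By \eqref{kappa}, the pairs $p,r$ and $p',r'$ contain equally many constants.

{\it Case 1: neither $p$ nor $r$ is constant.} Here $\beta\dot x_2>\alpha\dot p,$ and the first form in \eqref{forms} gives
$$1-(e^{-\alpha s}-1)\chi_B(x)\asymp e^{\alpha t\min(\dot p,\dot r)},\qquad t\to-\infty.$$
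The same holds for $y.$ Hence $s=s',$ and then $\min(\dot p,\dot r)=\min(\dot p',\dot r').$ By \eqref{kappa}, the number $\dot p\dot r/(\dot p+\dot s+\dot r)$ is the same for $x$ and $y.$ It increases strictly in $\dot p$ and in $\dot r,$ so the maxima agree too. Thus $\kappa=1,$ $pr=p'r'$ and $p+r=p'+r'.$

{\it Case 2: both $p$ and $r$ are constant.} Then $s,n,s',n'$ have the same positive slope. The equality $s'n'=\kappa sn$ gives $\kappa=1,$ $s'=s$ and $n'=n,$ and we conclude as before.

In the remaining cases, one of $p,r$ is a constant $d$ and the other is a non-constant function $m.$ Define $d'$ and $m'$ similarly.

{\it Case 3: $\dot s=0.$} Comparing zeros in \eqref{kappa}, we get $(d',s',m')=\lambda(d,s,m)$ with $\lambda>0.$ We have to show that $\lambda=1.$ Three coordinates of $x$ have slope $\dot x_2,$ and $f(t)=\chi_B(x(t))$ has finite limits $f_\pm$ at $\pm\infty.$ Write
$$f=\frac{z_2-z_1}{z_3-z_2}\left(1+\frac{z_1-z_3}{z_4-z_1}\right),$$
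where $z_i=A(x_i)$ if $m=r,$ and $z_i=1/A(x_{5-i})$ if $m=p.$ As $t\to-\infty,$ the last fraction has exact order $e^{\alpha\dot mt}.$ The first one is a non-zero constant up to $O(e^{\beta\dot x_2t}),$ and is constant if $\dot x_2=0.$ As $t\to+\infty,$ one has $f=f_++O(e^{-\beta\dot mt})$ if $\dot x_2=0,$ and $\chi_E(x)=f_++O(e^{-\beta\dot mt})$ otherwise. Together with Lemma \ref{asym}, or with $f=\chi_E(x)$ when $\alpha=\beta,$ this leaves two alternatives as $t\to+\infty$:
\begin{enumerate}
\item[(a)] if $\dot x_2=0$ or $\dot x_2\geqslant\dot m,$ then $|f(-t)-f_-|\asymp e^{-\alpha\dot mt}$ and $f(t)-f_+=O(e^{-\alpha\dot mt})$;
\item[(b)] if $0<\dot x_2<\dot m,$ then $f(t)-f_+\asymp e^{-\alpha\dot x_2t}$ and $f(-t)-f_-=o(e^{-\alpha\dot x_2t}).$
\end{enumerate}
The quotient $|f(t)-f_+|/|f(-t)-f_-|$ is bounded only in (a), so $x$ and $y$ fall under the same alternative. In (a), we get $\dot m=\dot m'.$ In (b), $f_+=(1-e^{-\beta d})/(e^{\beta s}-1),$ which strictly decreases when $(d,s)$ is dilated. Either way, $\lambda=1.$

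{\it Case 4: $\dot s>0.$} By \eqref{kappa}, $d'm'=\kappa dm$ and $\dot s+\dot m'=\kappa(\dot s+\dot m).$ If $\kappa=1,$ we obtain in turn $\dot m'=\dot m,$ $d'=d,$ $m'=m$ and $s'=s.$ Suppose that $\kappa\ne1.$ Then
$$d\ne d'\qquad\text{and}\qquad\dot m\ne\dot m'.$$
We derive a contradiction from the second form in \eqref{forms}.

If $\dot x_2>0$ and $\dot y_2>0,$ then $\chi_B(x)\sim(1-e^{-\beta d})e^{-\beta s}$ at $+\infty$ and $\chi_B(x)\sim(1-e^{\alpha d})e^{\alpha s}$ at $-\infty,$ and similarly for $y.$ Therefore,
$$e^{\beta(s'-s)}=\frac{1-e^{-\beta d'}}{1-e^{-\beta d}},\qquad e^{-\alpha(s'-s)}=\frac{e^{\alpha d'}-1}{e^{\alpha d}-1},$$
and these give opposite signs to $s'-s.$

By symmetry, we may now assume that $\dot x_2=0,$ so that $\alpha<\beta.$ Let $\nu$ be the least positive number among $\dot x_2,\dot x_3,\dot y_2,\dot y_3.$ Note that $\nu\leqslant\dot x_3=\dot s.$ As $t\to-\infty,$
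$$\chi_B(x)=Ke^{\alpha\dot st}\left(1-\varepsilon(t)+O(e^{\alpha\nu t})\right),\qquad \varepsilon(t)\asymp e^{\alpha\dot mt},\quad K\neq0,$$
and the analogous formula holds for $y.$ Since $\dot m\ne\dot m',$ this is possible only if $\dot m,\dot m'\geqslant\nu.$ Consequently, as $t\to+\infty,$ the terms $e^{-\beta m},$ $e^{-\beta m'}$ and $e^{-\beta s}$ are $o(e^{-\alpha\nu t}),$ and
\begin{align}\label{minus}
\chi_B(x)=(B(x_2)-B(x_1))\,e^{-\beta x_3}\left(1-e^{-\alpha x_3}+o(e^{-\alpha\nu t})\right).
\end{align}
If $\dot y_2>0,$ Lemma \ref{asym} gives $\chi_B(y)=K'e^{-\beta\dot st}(1+Ce^{-\alpha y_2}+o(e^{-\alpha\nu t}))$ with $C>0.$ Then $e^{-\alpha x_3}+Ce^{-\alpha y_2}=o(e^{-\alpha\nu t}),$ although $\nu=\min(\dot x_3,\dot y_2).$

Hence $\dot y_2=0,$ and \eqref{minus} holds for $y$ as well. It follows that $x_3=y_3$ and $B(x_2)-B(x_1)=B(y_2)-B(y_1).$ The leading terms at $-\infty$ give $A(x_2)-A(x_1)=A(y_2)-A(y_1).$ Since $(A-1)(B-1)=1,$ the positive numbers $B(x_1)-1,$ $B(x_2)-1$ have the same difference and product as $B(y_1)-1,$ $B(y_2)-1.$ Thus $x_1=y_1$ and $x_2=y_2,$ contrary to $d\ne d'.$
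\end{proof}

So $y$ is a translate of $x$ or of its reflection. For $\alpha<\beta,$ this freedom disappears.

\begin{lemma}\label{equal}
If $\alpha<\beta,$ then $y=x$ in the situation of Lemma \ref{K}.
\end{lemma}
\begin{proof}
By Lemma \ref{cong} and \eqref{omega}, $\omega(x)=\omega(y).$ If $p'=p,$ then $y(t)$ is a translate of $x(t),$ and $y=x$ by Lemma \ref{dist}. So let $p'=r$ and $r'=p.$ It suffices to prove that $p=r.$

First, $\dot x_2=\dot y_2.$ Otherwise, suppose that $\dot x_2<\dot x_2+\varepsilon<\dot y_2,$ the other case being symmetric. The progressions $x,$ $x+\varepsilon t$ and $y$ have the same $\chi_E.$ By Lemmas \ref{dist} and \ref{asym}, $\chi_B(x)>\chi_B(x+\varepsilon t)>\chi_B(y)$ for large $t,$ a contradiction.

Next, let $\bar z$ be the mean of the $z_i,$ and put $z_i^*=2\bar z-z_i.$ On each of the hyperplanes $z_2+z_4=z_1+z_3$ and $z_3+z_4=z_1+z_2,$ the vector $z^*$ is a $V$-permutation of $z.$ Hence the analytic function $\omega(z)-\omega(z^*)$ is divisible by the product of the two corresponding linear forms. At $z=x,$ this product is $(p+r)(p+2s+r).$ Further,
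$$(y_4,y_3,y_2,y_1)=x^*+h,\qquad h=\bar y-\bar x=y_2-x_2+\tfrac12(p-r).$$
Thus $\omega(x)-\omega(x^*)=\omega(x^*+h)-\omega(x^*),$ which by Lemma \ref{dist} is $h$ times a positive analytic function of $t.$ So the affine function $h$ vanishes at the zeros of $(p+r)(p+2s+r),$ counted with multiplicity. If $p+r$ is not constant, there are two such zeros. Otherwise there is one, and $h$ is constant. In both cases $h=0,$ that is,
$$y_2-x_2=\tfrac12(r-p),\qquad x_1+x_2=y_1+y_2,\qquad x_3+x_4=y_3+y_4.$$
In particular, $\dot p=\dot r.$ If this slope is positive, the constant in Lemma \ref{asym} is the same for $x$ and $y.$ Then $x_2=y_2,$ and $p=r.$

Let $p$ and $r$ be constant, so that $\dot s>0.$ If $\dot x_2>0,$ then \eqref{C} shows that $\sinh((\beta-\alpha)u/2)/\sinh(\beta u/2)$ takes equal values at $u=p$ and $u=r.$ If $\dot x_2=0,$ then, with $w=(x_3+x_4)/2,$
$$\chi_B(x)=Ke^{-\beta w}\left(1-\frac{\sinh(\gamma r/2)}{\sinh(\beta r/2)}\,e^{-\alpha w}+o(e^{-\alpha w})\right),\qquad t\to+\infty,$$
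and the same holds for $y$ with $p$ in place of $r.$ Both quotients of hyperbolic sines are strictly monotone on $(0,\infty),$ so $p=r.$
\end{proof}

Parallel progressions remain, and here analysis alone cannot suffice. If $\beta=2\alpha,$ then $B(u)=1+e^{\alpha u}+e^{2\alpha u}.$ For $x=x(0)+t,$ $R_i=e^{\alpha x_i(0)}$ and $z=e^{-\alpha t},$ one has
\begin{align}\label{cubic}
B(x_j)-B(x_i)=z^{-2}(R_j-R_i)(z+R_i+R_j).
\end{align}
Therefore, $\chi_B(x)$ does not change when the $R_i$ are reflected in their mean. The next lemma will show that this identity has no non-trivial instance with integer exponents.

\begin{lemma}\label{cube}
Let $0<q<1$ and $0<\delta_1<\delta_2<\delta_3.$ Then $1-\delta_1,$ $1-\delta_2,$ $1-\delta_3,$ $1-\delta_1-\delta_3$ and $1-\delta_2-\delta_3$ are not all integer powers of $q.$
\end{lemma}
\begin{proof}
Suppose that the exponents are $u_1,u_2,w,n_1,n_2.$ Then $0<u_1<u_2<w,$ and $n_i>u_i+w$ since $1-\delta_i-\delta_3<(1-\delta_i)(1-\delta_3).$ The number $q$ is a root of both
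$$F_i(z)=1-z^{u_i}-z^w+z^{n_i},\qquad i=1,2.$$
By the theorem of Ljunggren \cite{ljunggren}, as corrected by Mills \cite{mills}, a monic quadrinomial with coefficients $\pm1$ and constant term $+1$ has at most one non-cyclotomic irreducible factor over ${\mathbb Q},$ counted with multiplicity. (The four exceptional families of Mills have constant term $-1.$) So each $F_i$ is the minimal polynomial of $q$ times cyclotomic polynomials. The latter are self-reciprocal up to sign. With $F_i^*(z)=z^{n_i}F_i(1/z),$ this gives $F_1/F_1^*=\pm F_2/F_2^*.$ But $F_i/F_i^*=1-z^{u_i}+O(z^{u_i+1}),$ because $n_i-w>u_i.$ Hence $u_1=u_2,$ a contradiction.
\end{proof}

\begin{lemma}\label{par}
Let $\alpha<\beta,$ and let $x,y$ be linked parallel progressions, not both constant, with $x(0),y(0)\in\Z^4.$ Then $y$ is a $V$-permutation of $x.$
\end{lemma}
\begin{proof}
By Lemma \ref{dist}, $\chi_B(x)$ is constant exactly when $x$ is, so both slopes are positive. By Lemma \ref{asym}, $\chi_B(x)$ approaches its limit at $+\infty$ at the exact rate $e^{-\alpha\dot x_1t}.$ Reordering does not affect this rate. Hence the slopes are equal, and after rescaling $t$ they equal $1.$

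Consider the points $P(u)=(1:e^{\alpha u}:e^{\gamma u}),$ $u\in\R,$ of the projective plane. By Descartes' rule of signs, no three are collinear. Let $L_{ij}=\det(\,\cdot\,,P(x_i(0)),P(x_j(0)))$ be the linear form defining a chord, and define $L'_{ij}$ from $y.$ Since
$$B(x_j)-B(x_i)=\frac{e^{(\alpha+\gamma)t}L_{ij}(P(-t))}{(e^{\alpha x_i}-1)(e^{\alpha x_j}-1)},$$
the equality
\begin{align}\label{chords}
L_{12}L_{34}L'_{23}L'_{14}=L'_{12}L'_{34}L_{23}L_{14}
\end{align}
holds at every $P(u).$

Let $\beta\ne2\alpha.$ We claim that each line on one side of \eqref{chords} occurs on the other. If $\gamma/\alpha$ is irrational, distinct monomials give distinct exponentials, so \eqref{chords} is an identity of polynomials and the claim follows. Otherwise, $\gamma/\alpha=N/l$ in lowest terms, with $N\geqslant4,$ and \eqref{chords} holds at $(1:z^l:z^N)$ for all complex $z.$ Each of the forms becomes a trinomial in $z$ with two positive roots. As $l$ and $N$ are not both even, Descartes' rule allows at most three real roots, counted with multiplicity. So there is a non-real root, and the corresponding point is non-real because $\gcd(l,N)=1.$ Such a point lies on only one real line, which proves the claim.

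It follows that the chords $L_{12},L_{34}$ are $L'_{12},L'_{34}$ in some order, and that $L_{23},L_{14}$ are $L'_{23},L'_{14}.$ Thus $y(0)$ is obtained from $x(0)$ by a permutation preserving two of the three pairings. Such a permutation lies in $V.$

Let $\beta=2\alpha,$ and put $S_i=e^{\alpha y_i(0)}.$ By \eqref{cubic}, the zeros, poles and $(-1)$-points of $\chi_B(x),$ as a function of $z,$ determine the three unordered pairs $\{R_i+R_j,R_k+R_l\},$ where $\{i,j,k,l\}=\{1,2,3,4\}.$ No cancellation occurs, since the $R_i$ are distinct. Hence $\bar R=\bar S,$ and the numbers
$$\ell_i=R_1+R_{i+1}-2\bar R,\qquad i=1,2,3,$$
agree up to sign with those formed from $S.$ The group $V$ acts on them by the even changes of sign. If $S$ is not a $V$-permutation of $R,$ then no $\ell_i$ is zero, and each of the numbers $\bar R+(\pm\ell_1\pm\ell_2\pm\ell_3)/2$ is an $R_i$ or an $S_i.$ So all of them are integer powers of $q=e^{-\alpha}.$ The $|\ell_i|$ are distinct because the $R_i$ are. Dividing by the largest of these numbers, we contradict Lemma \ref{cube}.
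\end{proof}

The lemmas combine into the following statement, valid for all $\alpha,\beta>0.$

\begin{theorem}\label{rigid}
Let $x$ and $y$ be linked progressions with $x(0),y(0)\in\Z^4.$
\begin{enumerate}
\item[(i)] If $\alpha\ne\beta$ and $x,y$ are not both constant, then $y_i=x_{\sigma(i)}$ for some $\sigma\in V.$
\item[(ii)] If $\alpha=\beta$ and $x,y$ are not both parallel, then $y_i=\pm x_{\sigma(i)}+h$ for some $\sigma\in V,$ a common sign and an affine function $h.$
\end{enumerate}
\end{theorem}
\begin{proof}
Interchanging $\alpha$ and $\beta$ turns $B(u)$ into $A(-u).$ Replacing $x(t),y(t)$ by $-x(-t),-y(-t)$ if necessary, we may assume that $\alpha\leqslant\beta.$ If both progressions are parallel, apply Lemma \ref{par}. Otherwise, let $x$ be non-parallel, and renumber both in the same way so that $x$ is ordered. Since $V$ is normal in the symmetric group and contains the reversal, Lemmas \ref{K}--\ref{equal} give the result.
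\end{proof}

\section{The determinants and their applications}\label{sec:det}

We need the following known fact, a quantitative case of Laurent's theorem \cite{laurent}.

\begin{lemma}\label{cosets}
Let $F({\bf n})=\sum_{i=1}^Nc_ie^{\langle\lambda_i,{\bf n}\rangle},$ where $c_i\in\R$ and $\lambda_i\in\R^l.$ The zeros of $F$ in $\Z^l$ form a union of at most $C(N,l)$ cosets of subgroups of $\Z^l.$ Moreover, $F$ vanishes on the real line through any two points of one coset.
\end{lemma}
\begin{proof}
By \cite[Theorem 1.1]{ess}, an equation $a_1u_1+\dots+a_mu_m=1$ with non-zero complex coefficients has at most $\exp((6m)^{3m}(l+1))$ solutions without vanishing subsums in a subgroup of $({\mathbb C}^*)^m$ of rank at most $l.$ At an integer zero of $F,$ split the non-zero terms into minimal vanishing subsums. There are boundedly many possibilities for the splitting and for the ratios of the terms within each subsum. Fixing these data defines a coset on which $F=0.$

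On the line through two points of a coset, $F$ is a real exponential sum in one variable with infinitely many real zeros. So it vanishes identically.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $0<a<b<c.$ If $b^2\ne ac,$ there are only finitely many sporadic quadruples. If $b^2=ac,$ there are only finitely many up to translation. For every other quadruple, the determinant \eqref{det} vanishes if and only if the quadruple is regular or lies in some $v_j\cup h_k.$
\end{theorem}
\begin{proof}
The last assertion follows from Section \ref{sec:sets}. Represent a quadruple by ${\bf n}=(j_1,\dots,j_4,k_1,\dots,k_4)\in\N^8.$ Lemma \ref{cosets} applies to
$$F({\bf n})=\Delta\prod_{i=1}^4(c^{j_i}-b^{j_i})(c^{k_i}-b^{k_i}).$$
Suppose that finiteness fails. If $b^2=ac,$ translate each sporadic quadruple so that $\min j_i=\min k_i=1,$ and pass to an infinite family in which these minima occur at fixed positions. In either case, infinitely many of the vectors lie in one coset of zeros of $F.$

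Every infinite subset of $\N^8$ contains distinct ${\bf n},{\bf n}'$ with ${\bf n}\leqslant{\bf n}'$ coordinatewise. Put $(x(t),y(t))={\bf n}+t({\bf n}'-{\bf n}).$ Then $x$ and $y$ are progressions, not both constant. They are linked because $F$ vanishes on this line. If $b^2=ac,$ each has a constant coordinate, so they are not both parallel. Theorem \ref{rigid} at $t=0$ gives \eqref{reg}. Thus ${\bf n}$ is regular, a contradiction.
\end{proof}

The classification of uncorrelatedness sets follows.

\begin{theorem}\label{class}
Let $0<a<b<c$ and $b^2\ne ac.$ With finitely many exceptions, a subset of $\N^2$ is admissible if and only if it is standard. Each exceptional set has at most $C_0$ points, where $C_0$ is an absolute constant.
\end{theorem}
\begin{proof}
By Theorem \ref{reduction}, an exceptional set lies in some $\U_M$ and shares three points with a sporadic quadruple. By Theorem \ref{main}, this leaves finitely many $M,$ none of which is the identity. It remains to bound $|\U_M|.$

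The covariance of $X^j$ and $Y^k$ is an exponential sum in $(j,k)$ with nine terms. If $|\U_M|>C_0:=C(9,2),$ two points of $\U_M$ lie in one coset of its zeros. Hence $M(A(j+\lambda t))=A(k+\mu t)$ identically, for some $j,k$ and $\lambda\mu\ne0.$ Taking Schwarzian derivatives, we get
$$\lambda^2Q(j+\lambda t)=\mu^2Q(k+\mu t).$$
By Lemma \ref{Q}, $Q$ is strictly monotone with finite positive limits. This gives successively $\lambda\mu>0,$ $\lambda=\mu$ and $j=k.$ So $M$ is the identity, a contradiction.
\end{proof}

In particular, if $b^2\ne ac,$ then apart from finitely many cases, uncorrelatedness at five points forces independence unless the points lie on the diagonal or in some $v_j\cup h_k.$ Also, finite admissible sets of arbitrarily large size, constructed in \cite{too} for geometric progressions, exist for no other positive three-point support.

For many supports, the list is exact.

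\begin{theorem}\label{exact}
There are no sporadic quadruples, so that the admissible sets are precisely the standard ones, for each of the following supports:
\begin{enumerate}
\item[(i)] $\{a,b,c\},$ where $b/a$ and $c/a$ are algebraically independent over ${\mathbb Q}$;
\item[(ii)] $\{a^N,b^N,c^N\},$ where $b^2\ne ac$ and the integer $N$ is large enough in terms of $a,b,c$;
\item[(iii)] $\{a,a\theta,a\theta^2\},$ where $\theta>1$ is not an algebraic unit, for example $\theta\in{\mathbb Q}.$
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $a=1.$ Then $F({\bf n})$ is a polynomial in $b,c$ with integer coefficients. If it vanishes, it is the zero polynomial. Substituting $b^{1+t},c^{1+t}$ gives $F({\bf n}+t{\bf n})=0$ for all $t,$ and Theorem \ref{rigid} applies.

(ii) A sporadic quadruple for this support, multiplied by $N,$ is sporadic for $\{a,b,c\}.$ Use Theorem \ref{main}.

(iii) There are a non-archimedean absolute value $\|\cdot\|$ on ${\mathbb Q}(\theta)$ and $q\in\{\theta,1/\theta\}$ with $\|q\|<1.$ For four increasing integers with gaps $p,s,r,$ the value of $\chi_A$ is
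$$\frac{q^s}{1-q^s}\,T(p,r),\qquad T(p,r)=\frac{(1-q^p)(1-q^r)}{1-q^{p+s+r}},$$
and its absolute value is $\|q\|^s<1.$ Let \eqref{cr} hold with $j_1<\dots<j_4,$ and use $V$ to make $k_1$ the least of the $k_i.$ Since the cross-ratio is positive, either $k_1<k_2<k_3<k_4$ or $k_1<k_4<k_3<k_2.$ The second order gives the reciprocal of a number of the above form, so it is impossible. Thus the $k_i$ increase, with gaps $p',s',r',$ and we have $s'=s$ and $T(p,r)=T(p',r').$

The real function $T$ is symmetric and strictly monotone in each variable. If $\{p,r\}\ne\{p',r'\},$ we may therefore assume that $p<p'\leqslant r'<r.$ But then $\|T(p,r)-1\|=\|q\|^p>\|T(p',r')-1\|.$ Hence $\{p,r\}=\{p',r'\},$ and \eqref{reg} holds.
\end{proof}

Finally, the exceptions in Theorems \ref{main} and \ref{class} cannot be dropped.

\begin{observation}
For all $0<a<b<c,$ there is $\lambda>0$ such that $\{(1,4),(4,5),(5,8),(8,1)\}$ is sporadic for $\{a^\lambda,b^\lambda,c^\lambda\}.$
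\end{observation}
\begin{proof}
The number $\chi_B(\lambda,4\lambda,5\lambda,8\lambda)$ tends to $9/7$ as $\lambda\to0$ and to $0$ as $\lambda\to\infty,$ so it equals $1$ for some $\lambda.$ A cyclic shift replaces $\chi$ by $1/\chi,$ and hence \eqref{cr} holds. The quadruple is not regular, since neither the sums $j_i+k_i$ nor the differences $k_i-j_i$ split into two pairs of equal numbers.
\end{proof}

\section{Concluding remarks and open problems}\label{sec:op}

For a positive three-point support, every infinite family of scattered quadruples with $\Delta=0$ comes, apart from finitely many members, from a symmetry. In general this is the exchange of $X$ and $Y.$ For geometric progressions, translations and reflections of the exponents are added.

The theorem on unit equations bounds the number of solutions but not their size. For this reason, Theorem \ref{main} gives no range in which to look for sporadic quadruples. What remains of the problem of \cite{too} for $\{1,2,3\}$ is to determine one finite set, and in particular to decide whether it is empty.

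It is also open whether the number of sporadic quadruples is bounded independently of the support when $b^2\ne ac.$ By Lemma \ref{cosets}, this would follow if Theorem \ref{rigid}(i) held for slopes of both signs. Supports with negative points, different supports for $X$ and $Y,$ and supports with more than three points are not covered by the present results.

\end{document}
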